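# Matching Posterior Orderings in Bayesian Networks of Diameter One

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiang, Beddoes and Poole [1990] say that two diagnostic networks match in behavior when they rank the diagnoses alike for every set of symptoms. We ask which rankings a network can produce, and what numbers it needs to produce them. For a given DAG of diameter 1 with binary diseases, the answer depends on the maximum number of parents of a symptom. Deciding whether a list of strictly ranked cases can be matched is polynomial for one parent, NP-complete for two, and complete for the existential theory of the reals for three. The hardness results need only two and three diseases respectively. With at most two binary parents, raising all posteriors to a power above 1 and renormalizing always gives the posteriors of a network on the same DAG. One symptom shared by two diseases can force every matching network to contain a doubly exponentially small probability. Updating by sample counts then needs doubly exponentially many cases.

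## 1 Introduction

A diagnostic network of diameter 1 has independent diseases as its roots and symptoms as its leaves. It is quantified by priors and by forward conditional probabilities (FCPs) of symptoms given diseases. Spiegelhalter *et al.* [1989] refine the FCPs by counting confirmed cases. Xiang *et al.* [1990] count an expert's posterior probabilities (PPs) instead, in an algorithm called ALPP.

They judge the trained system by its *behavior*, the ordering of the joint diagnoses in each case. The smallest gap between successive PPs gives a *threshold* that controls how closely a network must be approximated to guarantee its behavior. They do not ask which behaviors exist, or whether a behavior always has a network with a reasonable threshold.

Part of the answer is known. When each symptom has one parent, the log posteriors range over a linear family, as in logistic regression. Roos *et al.* [2005] extend this equivalence to a class of other structures, and show that the conditional likelihood can have local maxima outside it. Varando *et al.* [2015] represent network classifiers by polynomial threshold functions. Chan and Darwiche [2003] find the parameter changes that preserve a given classifier.

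Fitting networks to constraints has also been studied. Druzdzel and van der Gaag [1995] elicit probabilities from qualitative statements. Greiner *et al.* [2005] prove that maximizing conditional likelihood on a given DAG is NP-hard. Satisfiability of probabilistic statements is complete for the existential theory of the reals in languages that express independence [Ibeling *et al.* 24], and has been studied with a prescribed graph [Bläser *et al.* 25]. Those languages describe events among arbitrarily many variables. They do not settle what happens when the only statements are rankings of four or eight diagnoses.

In this paper we determine the complexity of matching rankings for binary diseases and every fixed bound on the number of parents. We also show that the best attainable threshold is at worst singly exponentially small with one parent, and can be doubly exponentially small with two. The one-parent statements are essentially known and are included for comparison.

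Section 2 explains the source of the difficulty. Section 3 fixes notation and proves the result on powers of posteriors. Section 4 classifies the matching problem, and section 5 treats the threshold.

## 2 Learning from Posterior Orderings

A ranking seems to say nothing about confidence. If all PPs are squared and renormalized, the system becomes more confident and its behavior is unchanged. Taking square roots makes it less confident, again with the same behavior. Rankings impose only homogeneous linear inequalities on logarithms of probabilities.

The new posteriors, however, must still come from a network. Renormalizing the FCPs of a symptom leaves a factor that depends on its parents, and this factor has to be moved into the prior. With one parent the move is harmless. With several parents it can destroy the independence of the diseases.

There is some freedom to repair the damage, since each value of a symptom can be reweighted without changing any PP. Evans and Didelez [2015] use the same interplay of reweighting and independence to recover from selection bias. For two binary parents independence is a single equation, and we show that it can always be repaired when confidence is raised. This makes matching a piecewise linear problem. For three parents, rankings can also bound confidence from above, and they can then express polynomial inequalities.

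## 3 Scores and Their Normalization

All variables have at least two values, and all priors and FCPs are positive. We use these terms:

- A *diagnosis* $h$ is a joint value of the diseases $H_1,\ldots,H_N$.
- A *case* $v$ is a joint value of the symptoms $V_1,\ldots,V_M$.
- A *record* is a statement $p(h|v)>p(h'|v)$. A complete strict ordering of a case is a list of records.
- The *threshold* of a network is the minimum of $|p(h|v)-p(h'|v)|$ over all $v$ and $h\ne h'$.
- $d$ is the total number of entries in the prior and FCP tables.
- A function of $h$ is *additive* if it is a sum of functions of single diseases.
- For a function of two binary diseases, $\chi[f]=f(0,0)+f(1,1)-f(0,1)-f(1,0)$. Such a function is additive exactly when $\chi[f]=0$.

**Lemma 1** *Let*

$$s(h,v)=\sum_i\beta_i(h_i)+\sum_j\psi_j(h,v_j),$$

*where $\psi_j$ depends on $h$ only through the parents of $V_j$. Suppose that for each $j$ there are reals $\gamma_j(x)$ for which the logarithm of*

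$$Z_j(h)=\sum_x e^{\gamma_j(x)+\psi_j(h,x)}$$

*is additive. Then some network on the DAG has $p(h|v)\propto e^{s(h,v)}$.*

Proof: Take the FCPs $e^{\gamma_j(x)+\psi_j(h,x)}/Z_j(h)$ and a prior proportional to $e^{\sum_i\beta_i(h_i)}\prod_jZ_j(h)$. This prior is a product. The joint probability is $e^{s(h,v)}$ times a function of $v$. □

**Theorem 1** *Given a network and $\kappa>0$, consider the posteriors proportional to $p(h|v)^\kappa$. They are the PPs of a network on the same DAG in each of the following situations.*

1. *Every symptom has at most one parent.*
2. *The diseases are binary, every symptom has at most two parents, and $\kappa\ge1$.*

Proof: Apply Lemma 1 with $\beta_i=\kappa\ln p(h_i)$ and $\psi_j=\kappa\ln p(v_j|h)$. Its hypothesis is automatic for a symptom with at most one parent.

Consider a symptom with two binary parents, and let $\kappa>1$. Let $S_x$, one for each value $x$ of the symptom, be independent positive stable variables with $Ee^{-\lambda S_x}=\exp(-\lambda^{1/\kappa})$ [Feller 71, XIII.6]. Their logarithms are integrable. The variable $\sum_xS_x\,p(x|h)^\kappa$ has Laplace transform

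$$\exp\Big(-\lambda^{1/\kappa}\sum_xp(x|h)\Big)=\exp(-\lambda^{1/\kappa}),$$

so its law does not depend on $h$. Hence

$$E\,\chi\Big[\ln\sum_xS_x\,p(x|\cdot)^\kappa\Big]=0.$$

A continuous function on the positive orthant with mean zero vanishes at some point. The logarithms of that point's coordinates are the required $\gamma_j(x)$. □

We show at the end of section 5 that part 2 fails for $\kappa<1$ and fails for three parents.

## 4 Complexity of Matching

The *matching problem* takes a DAG of diameter 1, the lists of values of its variables, and a list of records. It asks whether some network on the DAG satisfies all the records.

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to real solvability of integer polynomial equations and inequalities. It lies between NP and PSPACE.

**Theorem 2** *Let the diseases be binary and let each symptom have at most $k$ parents, with $k$ fixed. The matching problem is*

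1. *solvable in polynomial time for $k=1$;*
2. *NP-complete for $k=2$;*
3. *$\exists\mathbb R$-complete for $k\ge3$.*

*Hardness holds with two diseases in part 2 and with three in part 3. It holds even when all symptoms are binary and every listed case comes with its complete strict ordering.*

### 4.1 Upper bounds

(1) One parent. By Lemma 1, every choice of $\beta_i,\psi_j$ comes from a network. Records are strict linear inequalities in these numbers, so linear programming decides the problem.

(2) Two parents. For a symptom with two parents put

$$f_j(\gamma)=\chi\big[\max_x\,(\gamma(x)+\psi_j(\cdot,x))\big].$$

We claim that the records can be matched exactly when there are $\beta_i,\psi_j$ and $\gamma_j^\pm$ such that $s$ satisfies the records and

$$f_j(\gamma_j^-)<0<f_j(\gamma_j^+)\quad\text{for each symptom with two parents.}\tag{1}$$

Suppose a matching network exists, and let $\beta_i,\psi_j$ be its log tables. Records are strict, so after a perturbation each two-parent symptom has a value $x$ with $\chi[\psi_j(\cdot,x)]\ne0$. Taking $\gamma(x)$ large shows that $f_j$ is not identically zero.

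Now let the $\gamma(x)$ be independent standard Gumbel variables. The mean of $\max_x(\gamma(x)+\psi_j(h,x))$ is $\ln\sum_xe^{\psi_j(h,x)}$ plus a universal constant [McFadden 74]. This does not depend on $h$, so $Ef_j=0$. Since $f_j$ is continuous and the Gumbel law has full support, $f_j$ takes both signs.

Conversely, assume (1), and multiply all the unknowns by $\kappa>0$. Replacing the four maxima by logarithms of sums of exponentials changes $f_j$ by at most $2\ln d$. For large $\kappa$, therefore, $\chi[\ln Z_j]$ has opposite signs at $\kappa\gamma_j^-$ and $\kappa\gamma_j^+$. It vanishes somewhere on the segment between them, and Lemma 1 gives a matching network. This proves the claim.

A certificate names a maximizing $x$ for each maximum in (1). All the conditions are then linear, so the problem is in NP.

(3) Any fixed $k$. Each record is a polynomial inequality in the table entries, so the problem is in $\exists\mathbb R$.

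### 4.2 What rankings can express

Now let $N$ be 2 or 3. Write $h=(a,c)$, where $a$ is the value of $H_1$ and the binary digits of the integer $c$ are the other diseases. Symptoms are binary, and a case is identified with its set of present symptoms. Each symptom is either *simple*, with $H_1$ as its only parent, or *shared*, with all the diseases as parents.

Put $\phi(u)=\ln(1+e^u)$, and let $\theta_j(h)$ be the log odds that $V_j$ is present given $h$. The score of $h$ in case $v$ is

$$\ln p(h,v)=b(h)+\sum_{j\in v}\theta_j(h),\qquad b(h)=\ln p(h)-\sum_j\phi(\theta_j(h)).$$

Let $\Phi(h)$ be the sum of $\phi(\theta_j(h))$ over the shared symptoms. Then $b+\Phi$ is additive. Conversely, any $b$ and $\theta_j$ with $b+\Phi$ additive come from a network, up to a constant in $b$.

Write $D_cf=f(1,c)-f(0,c)$. Additivity gives

$$D_c\Phi-D_0\Phi=-(D_cb-D_0b).\tag{2}$$

An *atom* is a quantity $b(1,c)-b(0,c')$ or $\theta_j(1,c)-\theta_j(0,c')$. Every difference of two values of $b$, or of $\theta_j$, is a signed sum of at most two atoms. All atoms of a simple symptom are equal, and we call their value its *weight*.

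**Lemma 2** *Given inequalities $\sum_i\epsilon_i\alpha_i>0$, with atoms $\alpha_i$ and signs $\epsilon_i$, one can add simple symptoms and write records so that the following hold. Both the added symptoms and the records are linear in number in the total number of terms.*

1. *Every network satisfying the records satisfies the inequalities.*
2. *If $b$ and the original $\theta_j$ satisfy the inequalities, the added weights can be chosen to satisfy the records. The two scores in each record then differ by at most the left side of the inequality from which it came.*
3. *Each record compares some $(1,c)$ with some $(0,c')$, in a case containing at most one shared symptom.*

Proof: Fix $h=(1,c)$ and $h'=(0,c')$, and put $\delta(I)=\sum_{j\in I}(\theta_j(h)-\theta_j(h'))$. To express $\delta(I)>\delta(I')$, add a simple symptom $z$. Rank $h$ above $h'$ in case $I\cup\{z\}$, and below it in case $I'\cup\{z\}$. These two records imply the inequality. If the inequality holds, a suitable weight for $z$ gives each record the margin $(\delta(I)-\delta(I'))/2$.

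For each term of a given inequality add a simple symptom with weight $y_i$, and express

$$\epsilon_i(\alpha_i+y_i)>0\ \text{ for all }i,\qquad -\sum_i\epsilon_iy_i>0.$$

If $\alpha_i$ is an atom of $b$, its condition is one record, in the case containing only the added symptom. All the other conditions have the form $\delta(I)>\delta(I')$. Together they imply the given inequality.

Conversely, if that inequality has $r$ terms and left side $\rho>0$, take $y_i=-\alpha_i+\epsilon_i\rho/(2r)$. □

A *template system* has real unknowns $x=(x_1,\ldots,x_n)$ and $\gamma_j$. It consists of:

- strict homogeneous linear inequalities in $x$;
- *templates* $\psi_j(h;x)$, which are linear forms in $x$ vanishing at $h=(0,0)$;
- for each $c\ge1$, one *requirement*

$$\sigma_c(D_c\Phi-D_0\Phi)>L_c(x).$$

Here $\Phi(h)=\sum_j\phi(\gamma_j+\psi_j(h;x))$, each $\sigma_c$ is $\pm1$, and each $L_c$ is a linear form. All coefficients are integers written in unary.

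**Lemma 3** *From a template system one can construct, in polynomial time, a DAG and a list of completely ordered cases that can be matched exactly when the system is solvable. In every matching network, the weights of $n$ designated simple symptoms are the $x$-part of a solution.*

Proof:

(1) Padding. Put $(\omega_0,\omega_1,\omega_2,\omega_3)=(0,10,30,90)$. Add an unknown $W$ and the inequality $W>0$. For each $c\ge1$ add two *padding* templates, equal to $\sigma_c\omega_cW$ at $(1,c)$ and zero elsewhere. Add $2\omega_cW$ to $L_c$.

A padding template affects only its own requirement. It contributes less than $\omega_cW$ to the left side, and the contribution tends to $\omega_cW$ as its $\gamma$ tends to infinity. So padding does not change which $x$ occur in solutions.

(2) Records. Let $m$ be the number of templates. Take one shared symptom for each. Represent each $x_i$, $W$, and a new unknown $\eta$ by the weight of a simple symptom. Apply Lemma 2 to the linear inequalities of the padded system, together with

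$$|\theta_j(h)-\theta_j(0,0)-\psi_j(h)|<\eta,\qquad -\sigma_c(D_cb-D_0b)>L_c+4m\eta.$$

Suppose a network satisfies the resulting records. Put $\gamma_j=\theta_j(0,0)$. Since $\phi$ is 1-Lipschitz, replacing every $\theta_j$ by $\gamma_j+\psi_j$ changes $D_c\Phi-D_0\Phi$ by at most $4m\eta$. By (2), we have a solution.

Conversely, fix a solution of the original system. Take $W$ large, then the padding $\gamma$'s large, and $\eta>0$ small. Set

$$\theta_j=\gamma_j+\psi_j,\qquad b(a,c)=1000Wc-\Phi(a,c).$$

The function $1000Wc$ is additive, so Lemma 2 extends these values to a network satisfying the records.

(3) Complete orderings. We show that the orderings in this network can be computed without knowing the solution. Below, $O(1)$ refers to $W\to\infty$ with the original solution fixed.

Consider a listed case whose record compares $(1,c^*)$ with $(0,c')$. Up to a common constant, its scores are

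$$1000Wc+a(X+\mu_cW)+O(1).$$

Here $X$ is the total weight of the simple symptoms present. The number $\mu_c$ is $-\sigma_c\omega_c$ if a padding symptom for $c$ is present, and $-2\sigma_c\omega_c$ otherwise, with $\mu_0=0$. Thus the $\mu_c$ are known, distinct multiples of 10, of absolute value at most 180.

Every encoded inequality has slack $O(1)$, except $W>0$. By Lemma 2, the two compared scores differ by at most $W+O(1)$, which determines $X$ to that accuracy. After division by $W$, the scores of $(0,c)$ and $(1,c)$ are therefore within $1+o(1)$ of

$$1000c\qquad\text{and}\qquad1000(c+c'-c^*)+\mu_c-\mu_{c^*},$$

respectively. These numbers are multiples of 10. They are all distinct except for those of $(1,c^*)$ and $(0,c')$, whose order the record gives.

Output the complete ordering so obtained. It implies the record, and the constructed network satisfies it when $W$ is large. □

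### 4.3 Hardness for two diseases

Take a 3-SAT formula on $n$ variables. Use unknowns $t,x_1,\ldots,x_n$ with $|x_i|<2t$. For each clause require that the sum of its three literals exceed $-3t$, reading a positive literal as $x_i$ and a negative one as $-x_i$.

For each $i$ take two templates, equal to $x_i$ and $-x_i$ at $(1,1)$ and zero elsewhere. The supremum of $\phi(\gamma+u)-\phi(\gamma)$ over $\gamma$ is $\max(u,0)$. So the supremum of $D_1\Phi-D_0\Phi$ is $\sum_i|x_i|$. Impose the requirement

$$D_1\Phi-D_0\Phi>(2n-1)t.$$

In any solution every $|x_i|$ exceeds $t$. A clause with three negative terms would have sum below $-3t$, so the signs of the $x_i$ satisfy the formula. Conversely, a satisfying assignment gives a solution with all $|x_i|$ equal and slightly below $2t$. Lemma 3 completes part 2 of Theorem 2.

### 4.4 Hardness for three diseases

Put $\ell(u)=\ln\cosh u$, so that $\phi(u)=u/2+\ell(u/2)+\ln2$. For $u,w>0$ we have

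$$\max_\gamma\big[\phi(\gamma+u+w)-\phi(\gamma+u)-\phi(\gamma+w)+\phi(\gamma)\big]=2\ell\Big(\frac{u+w}4\Big)-2\ell\Big(\frac{u-w}4\Big).\tag{3}$$

Indeed, the exponential of the bracket is

$$1+\frac{(e^u-1)(e^w-1)}{e^{-\gamma}+e^u+e^w+e^{\gamma+u+w}},$$

which is largest at $\gamma=-(u+w)/2$.

The function $\ell$ is strictly convex, with $\ell(0)=0$, $\ell(1)<1/2$ and $\ell(3/2)>3/4$. So there is a number $T\in(2,3)$ such that $\ell(t/2)-t/4$ is negative on $(0,T)$, zero at $T$, and positive beyond $T$.

(1) One quartic inequality. We use two published results.

- It is $\exists\mathbb R$-complete to decide whether equations of the forms $y_i=1$, $y_i+y_j=y_k$ and $y_iy_j=1$ have a solution in $[1/2,2]^n$ [Abrahamsen *et al.* 22].
- If a polynomial of degree at most 4, with integer coefficients bounded by $B$, has a positive minimum on that box, the minimum is at least $(2B)^{-2^{O(n)}}$ [Jeronimo *et al.* 13, Theorem 1].

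Let $g(y)$ be the sum of the squared residuals of the equations. For some polynomially bounded $q$, its minimum on the box is either zero or at least $2^{-2^q}$. We use the standard device of repeated squaring [Schaefer and Štefankovič 17]. On the domain $1/2<y_i<2$, $0<z_i<1/4$, consider

$$z_q^2-g(y)-4\sum_{i=0}^{q-1}(z_{i+1}-z_i^2)^2.\tag{4}$$

If the equations are solvable, (4) is positive when $z_{i+1}=z_i^2$ and $y$ is close enough to a solution.

If (4) is positive, then $z_i^2>z_{i+1}-z_q/2$ for all $i<q$. Downward induction gives $z_q\le z_{i+1}<2z_i^2<z_i$. Hence $2z_q<(2z_0)^{2^q}<2^{-2^q}$. Since $g(y)<z_q^2$, the equations are solvable.

Homogenize (4) and its domain. We obtain a quartic form $F$ and an open polyhedral cone $\mathcal C$ in the positive orthant, both with polynomially bounded integer coefficients. Deciding whether $F>0$ somewhere in $\mathcal C$ is $\exists\mathbb R$-hard.

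(2) Replacing fourth powers by $\ell$. The identity

$$24x_1x_2x_3x_4=\sum_{S\subseteq\{1,2,3,4\}}(-1)^{|S|}\Big(\sum_{i\in S}x_i\Big)^4$$

also holds with repeated variables. It writes $24F$ as a sum of polynomially many terms $\pm u^4$, where each $u$ is a sum of one to four variables.

We now use Taylor expansion at a small scale, an idea found in [Miltzow and Schmiermann 21]. From $\ell(u)=u^2/2-u^4/12+u^6/45+O(u^8)$ we get

$$R(u)=4\ell(u)-\ell(2u)=u^4-\tfrac43u^6+O(u^8),$$

$$R^+(u)=17R(u)-R(2u)=u^4+\tfrac{188}3u^6+O(u^8).$$

So $R(u)\le u^4\le R^+(u)$ on $[0,\delta]$ for an absolute constant $\delta>0$. Replace each term $u^4$ by $R(u)$ and each term $-u^4$ by $-R^+(u)$. The result has the form

$$E(x)=\sum_{i\in I^+}\ell(w_i(x))-\sum_{i\in I^-}\ell(w_i(x)),$$

where $0<w_i(x)\le16\max_jx_j$ on $\mathcal C$. It has two properties:

- $E(x)\le24F(x)$ for $x\in\mathcal C$ with all $x_j\le\delta/4$.
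- $E(\lambda x)=24\lambda^4F(x)+O(\lambda^6)$ as $\lambda\to0$.

(3) The template system. Its unknowns are $x$ and $t/4$, which makes all coefficients below integers. Impose $x\in\mathcal C$ and $Kx_j<t$ for all $j$, where $K\ge\max(32,12/\delta)$ is a fixed integer. With $J=|I^-|$, the requirements are

$$D_1\Phi-D_0\Phi>t/4,\qquad D_2\Phi-D_0\Phi<3t/4,\qquad D_3\Phi-D_0\Phi>Jt/2.$$

The first template equals $t$ at $(1,1)$ and $(0,2)$, equals $2t$ at $(1,2)$, and is zero elsewhere. Put $Y(\gamma)=\phi(\gamma+t)-\phi(\gamma)$. This template contributes $Y(\gamma)$, $Y(\gamma+t)$ and $0$ to the three left sides.

Every other template has the form $au+w\,\mathbf 1[c=3]$, and contributes only to the third left side. For $i\in I^+$ take $(u,w)=(2w_i,2w_i)$. For $i\in I^-$ take $(u,w)=(t+2w_i,\,t-2w_i)$. All these entries are positive by the choice of $K$.

The function $Y$ is increasing, with

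$$Y(-t)=t/2-\ell(t/2),\qquad Y(0)=t/2+\ell(t/2).$$

If $\ell(t/2)<t/4$, then $\gamma=-t$ meets the first two requirements. Otherwise every $\gamma\le-t$ violates the first and every $\gamma\ge-t$ violates the second. So these two requirements can be met exactly when $t<T$.

By (3), the maximum of the third left side is $2E(x)+2J\ell(t/2)$. The system is therefore solvable exactly when some admissible $x,t$ satisfy

$$t<T,\qquad E(x)>J\big(t/4-\ell(t/2)\big).\tag{5}$$

If (5) holds, then $E(x)>0$ and all $x_j<3/K\le\delta/4$. So $F(x)>0$.

Conversely, suppose $F(x)>0$ for some $x\in\mathcal C$. Scale $x$ down until $E(x)>0$ and all $Kx_j<T$. Then (5) holds for $t$ slightly below $T$.

Lemma 3 completes the proof of Theorem 2. □

## 5 Size of the Threshold

A particular network may have a small threshold by accident, while another with the same behavior has a large one. The relevant quantity is the best threshold among all networks on the DAG with the given behavior.

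**Theorem 3** *Consider networks whose PPs have no ties.*

1. *If each symptom has at most one parent, every behavior is that of a network whose threshold and table entries are at least $2^{-O(d\log d)}$.*
2. *If the diseases are binary and each symptom has at most two parents, the same holds with the bound $\exp(-2^{O(d\log d)})$.*
3. *For each $n\ge1$ there is a network with two binary diseases and $O(n)$ binary symptoms, only one of them shared, with the following property. Every network on its DAG with the same behavior has an FCP below $\exp(-2^n)$ and a threshold below $\exp(-2^n)$.*

Proof:

(1) Upper bounds on the precision needed. Take the linear system of section 4.1 for all records of the behavior, with the maximizers fixed in the two-parent case. It is homogeneous, with $O(d)$ unknowns and bounded integer coefficients. We may therefore require margin 1 in every strict inequality. By Cramer's rule there is a solution with entries at most $Q=2^{O(d\log d)}$ in absolute value, as for threshold functions [Muroga 71].

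For part 1, divide this solution by $dQ$ and apply Lemma 1 with $\gamma_j=0$. All scores lie in $[-1,1]$, and there are at most $2^d$ diagnoses. Table entries are at least $e^{-2}/d$, and PPs are at least $e^{-2}2^{-d}$. Distinct diagnoses differ in score by at least $1/(dQ)$. This gives the bound.

For part 2, multiply the solution by $\kappa=1+2\ln d$, which suffices for the construction in section 4.1. The logarithms of all table entries and PPs are then $O(d\kappa Q)$ in absolute value. Distinct diagnoses differ in score by at least 1. This gives the bound.

(2) The example. Use one shared symptom, with log odds $\theta$, and simple symptoms with weights $t,x_0,\ldots,x_n$. Apply Lemma 2 to

$$\theta(0,1)-\theta(0,0)>t,\qquad \theta(1,0)-\theta(0,0)>t,\qquad \theta(1,1)-\theta(0,0)<2t,$$

$$-2\chi[b]>t,\qquad |b(h)-b(h')|<t\ \text{ for all }h\ne h',$$

$$x_0>t>0,\qquad x_{i+1}>2x_i\ \text{ for }i<n.$$

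This adds $O(n)$ simple symptoms.

The inequalities are feasible. Take $t=3$, and take $\theta$ at $(0,0),(0,1),(1,0),(1,1)$ to be a suitable small perturbation of $(-3,0,0,3)$. Then $\chi[\Phi]$ is close to $2\ell(3/2)\approx1.71$. Put $b(a,c)=-(-1)^{a+c}\chi[\Phi]/4$, so that $b+\Phi$ is additive, and choose the $x_i$ in turn. Perturb the resulting network to remove all ties.

Any network with the same behavior satisfies the inequalities. By (2), the monotonicity of $\phi$, and (3),

$$t/2<-\chi[b]=\chi[\Phi]<2\ell(t/2).$$

Hence $t>T>2$, and $x_n>2^nt>2^{n+1}$. One of the two log odds of the symptom with weight $x_n$ exceeds $2^n$ in absolute value, so one of its FCPs is below $\exp(-2^n)$.

In the case where this symptom alone is present, both $(0,0)$ and $(0,1)$ have PP below $e^{t-x_n}<\exp(-2^n)$. The difference between these two PPs is smaller still. □

Doubly exponential precision is familiar from realizations of order types [Goodman *et al.* 89]. Here it has a direct consequence for updating.

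**Corollary** *Let each FCP be stored as a ratio of imaginary sample sizes, with initial numerator at least $n_->0$ and initial denominator at most $n_+$. Neither ALPP nor the counting procedure of Spiegelhalter et al. can attain the behavior in Theorem 3(3) with fewer than $n_-\exp(2^n)-n_+$ cases. This holds whichever cases and judgments are supplied.*

Proof: Both procedures raise a denominator by at most 1 per case and never lower a numerator. After $r$ cases every FCP is at least $n_-/(n_++r)$. □

These constructions also show that Theorem 1 cannot be extended. Raising the PPs to the power $\kappa$ preserves the behavior and multiplies every weight by $\kappa$. In the two-disease example every matching network has $t>T$, so small exponents are impossible. In any solvable instance of section 4.4 every matching network has $0<t<T$, so large exponents are impossible with three parents.

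## 6 Remarks

Rankings constrain the numerical values in a network as soon as diseases share symptoms. Several points follow from the proofs.

- With one parent, rankings do not restrict the overall scale of the log odds. With two binary parents they can bound it from below but never from above. With three they can bound it from above.

- The difficulty comes from the independence of the diseases. If an arbitrary joint prior is allowed, Lemma 1 needs no hypothesis on $Z_j$. For a fixed number of diseases, matching is then a linear program.

- Unless NP $=\exists\mathbb R$, the consistency of an expert's rankings with a three-disease DAG has no polynomial-size, efficiently checkable certificate in general.

- Section 4.4 applies unchanged when $c$ is a single disease with four values. So membership in NP for two parents depends on the diseases being binary. We have not classified the case of one binary and one ternary parent.

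- The lower bounds are worst-case results about exact matches. They do not rule out a high matching rate on typical cases after short training.

## References

[Abrahamsen *et al.* 22] M. Abrahamsen, A. Adamaszek and T. Miltzow, "The art gallery problem is ∃ℝ-complete," *J. ACM*, 69(1), 2022.

[Bläser *et al.* 25] M. Bläser, J. Dörfler, M. Liśkiewicz and B. van der Zander, "Probabilistic and causal satisfiability: constraining the model," *Proceedings, ICALP*, 2025.

[Chan and Darwiche 03] H. Chan and A. Darwiche, "Reasoning about Bayesian network classifiers," *Proceedings, UAI*, 2003.

[Druzdzel and van der Gaag 95] M. J. Druzdzel and L. C. van der Gaag, "Elicitation of probabilities for belief networks: combining qualitative and quantitative information," *Proceedings, UAI*, 1995.

[Evans and Didelez 15] R. J. Evans and V. Didelez, "Recovering from selection bias using marginal structure in discrete models," *UAI Workshop on Advances in Causal Inference*, 2015.

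[Feller 71] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley, 1971.

[Goodman *et al.* 89] J. E. Goodman, R. Pollack and B. Sturmfels, "Coordinate representation of order types requires exponential storage," *Proceedings, STOC*, 1989.

[Greiner *et al.* 05] R. Greiner, X. Su, B. Shen and W. Zhou, "Structural extension to logistic regression: discriminative parameter learning of belief net classifiers," *Machine Learning*, 59, 2005.

[Ibeling *et al.* 24] D. Ibeling, T. Icard, K. Mierzewski and M. Mossé, "Probing the quantitative–qualitative divide in probabilistic reasoning," *Annals of Pure and Applied Logic*, 175, 2024.

[Jeronimo *et al.* 13] G. Jeronimo, D. Perrucci and E. Tsigaridas, "On the minimum of a polynomial function on a basic closed semialgebraic set and applications," *SIAM J. Optimization*, 23, 2013.

[McFadden 74] D. McFadden, "Conditional logit analysis of qualitative choice behavior," in *Frontiers in Econometrics*, Academic Press, 1974.

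[Miltzow and Schmiermann 21] T. Miltzow and R. F. Schmiermann, "On classifying continuous constraint satisfaction problems," *Proceedings, FOCS*, 2021.

[Muroga 71] S. Muroga, *Threshold Logic and Its Applications*, Wiley, 1971.

[Roos *et al.* 05] T. Roos, H. Wettig, P. Grünwald, P. Myllymäki and H. Tirri, "On discriminative Bayesian network classifiers and logistic regression," *Machine Learning*, 59, 2005.

[Schaefer and Štefankovič 17] M. Schaefer and D. Štefankovič, "Fixed points, Nash equilibria, and the existential theory of the reals," *Theory of Computing Systems*, 60, 2017.

[Spiegelhalter *et al.* 89] D. J. Spiegelhalter, R. C. G. Franklin and K. Bull, "Assessment, criticism and improvement of imprecise subjective probabilities for a medical expert system," *Proceedings, Fifth Workshop on Uncertainty in Artificial Intelligence*, 335-342, 1989.

[Varando *et al.* 15] G. Varando, C. Bielza and P. Larrañaga, "Decision boundary for discrete Bayesian network classifiers," *J. Machine Learning Research*, 16, 2015.

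[Xiang *et al.* 90] Y. Xiang, M. P. Beddoes and D. Poole, "Sequential updating conditional probability in Bayesian networks by posterior probability," *Proceedings, Canadian Conference on Artificial Intelligence*, 1990.
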